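# Posterior lower bounds and the exact average-case exponent for two separated nonparametric components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixture of two densities on the line, each a location mixture of normals with known variance, whose mixing measures lie in known disjoint compact intervals. Under a mixture of Dirichlet process mixtures prior, Zhang, Wei, Guha and Nguyen showed that sufficiently separated components are learned at rate $n^{-c/\log\log n}$ for some $c>0$. We determine how far this can be improved, for any positive gap and a regular base density. For almost every mixture drawn from the prior, the posterior error is $n^{-(\kappa_H+o(1))/\log\log n}$, and any estimator attains a larger exponent only on a prior-null set. Here $\kappa_H$ is the maximum over the gap of a Green function with a Robin boundary condition, whose coefficient is proportional to the base density. The proof rests on an anti-concentration theorem for the posterior. At every fixed truth outside explicit boundary cases, it gives a lower bound matching the contraction rate up to a factor $\exp\{O(\sqrt{\log n\log\log n})\}$.

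## 1 Introduction

When the subpopulations of a mixture have no parametric form, some separation is needed to tell them apart. A convenient assumption is that each is a Gaussian convolution and that the convolved measures occupy disjoint intervals. Aragam and Tai (2023) showed that the worst-case sample complexity of learning two such components is $(1/\epsilon)^{\Theta(\log\log(1/\epsilon))}$ when the intervals are far enough apart. Zhang et al. (2025) proposed a mixture of Dirichlet process mixtures (MDPM) prior for this model. Their Theorem 7.2 gives the contraction rate $n^{-c/\log\log n}$ at each fixed truth, provided the centers of the intervals are more than eight half-lengths apart. Nguyen et al. (2026) obtained rates and minimax lower bounds of the same form for the mass of a separated block and other local features, at any positive gap.

These lower bounds compare pairs of mixtures that are chosen afresh for each sample size. They do not say how the posterior behaves at a given truth, or whether the hard mixtures are typical of the prior. The distinction matters, since at a finitely supported truth a Dirichlet process posterior learns the entire mixing measure at a nearly parametric rate (Ascolani, 2026). Draws from the MDPM prior are discrete with geometrically decaying weights, so one might hope for a polynomial rate there too.

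In this paper we rule this out and find the exact exponent. We work with two univariate components, known variance and intervals, and a base measure $H$ whose density is bounded below and mildly regular. For almost every truth drawn from the prior, the posterior error in each component is
$$n^{-(\kappa_H+o(1))/\log\log n},$$
and no estimator has a larger exponent on a set of positive prior probability. The constant $\kappa_H$ comes from a linear integral equation. For the intervals $\pm[c-r,c+r]$, with $H$ equal to $\alpha$ times their equilibrium measure, it is $\frac12\log(c/r)+\frac1{2\alpha}$.

The main step is a lower bound on the spread of the posterior at every fixed truth, apart from the boundary cases in condition (C) below. Two-point arguments cannot give such a bound, because they ignore the prior. Nor can the usual comparison of prior masses (Castillo, 2008), because a neighborhood of the true weight has far too much prior mass. We show instead that a posterior draw contains small atoms near the gap about which the data say almost nothing. These atoms can be resampled from the prior while other atoms move slightly to preserve many moments. Resampling changes the posterior density by a bounded factor, yet it transfers mass across the gap.

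Several ingredients are borrowed. Our upper bound is a noisy form of the Chebyshev–Markov–Stieltjes argument (Akhiezer, 1965). Moment matching for normal mixtures is used by Ghosal and van der Vaart (2001) and Wu and Yang (2020), and moment-preserving moves by Richardson and Green (1997). We choose the compensating atoms by a variant of volume sampling (Deshpande et al., 2006). Our change of variables is related to that of Dumitriu and Edelman (2002); see Nakano et al. (2026) for the link between those matrix models and Dirichlet processes. The critical value of the ordinary Green function is known to govern polynomial approximation of a step on two intervals (Fuchs, 1978; Eremenko and Yuditskii, 2011).

Section 2 collects classical facts, and Section 3 sets out the model. Section 4 states the main theorems, and Section 5 evaluates them in examples. Proofs are in the appendices.

## 2 Preliminaries

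We write $\mu(F)=\int F\,d\mu$, and $|\mu|$ for total mass. The Hellinger distance is $d(f,g)=\|\sqrt f-\sqrt g\|_2$.

**Polynomials and quadrature.** For a finite, compactly supported measure $\mu$, let $e_k(\mu)$ be the minimum of $\mu(p^2)$ over monic $p$ of degree $k$. Some minimizer has all its zeros in the convex hull of the support. For $\gamma=\sum_{j\le k}\lambda_j\delta_{\theta_j}$, the Gram determinant of $1,u,\dots,u^{k-1}$ is
$$D(\gamma)=\prod_j\lambda_j\prod_{i<j}(\theta_i-\theta_j)^2 .$$
We identify an atomic measure with its set of atoms $(\theta_j,\lambda_j)$, and use two standard facts.

- **(P1)** *Heine's formula.* If $\mu$ is atomic, the sum of $D(\gamma)$ over all sets $\gamma$ of $k$ atoms of $\mu$ is $e_0(\mu)\cdots e_{k-1}(\mu)$.
- **(P2)** *Gauss quadrature.* Suppose a linear functional on polynomials of degree $<2k$ is positive on nonzero squares. Then it is integration against a unique positive measure $\bar\gamma$ with exactly $k$ atoms. If the functional comes from a positive measure $\mu$ on an interval $I$, then
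$$|\mu(F)-\bar\gamma(F)|\le e_k(\mu)\sup_I|F^{(2k)}|/(2k)! .$$

**Green functions.** Let $\Sigma$ be a finite union of nondegenerate compact intervals. Write $\mu_\Sigma$ for its equilibrium measure and $g_\Sigma$ for its Green function with pole at infinity. Thus $g_\Sigma$ is continuous, vanishes on $\Sigma$, and differs from $\int\log|z-u|\,\mu_\Sigma(du)$ by a constant. Every polynomial of degree $k$ satisfies $|p(z)|\le e^{kg_\Sigma(z)}\max_\Sigma|p|$. The Fekete polynomials, whose zeros lie in $\Sigma$, attain this bound up to $e^{o(k)}$ at each $z\notin\Sigma$ (Ransford, 1995, Section 5.5).

## 3 Problem and modeling assumptions

Fix $\sigma>0$ and $a_0<a<b<b_0$. Put
$$I_1=[a_0,a],\quad I_2=[b,b_0],\quad E=I_1\cup I_2,\quad G=[a,b],\quad I=[a_0,b_0].$$
Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For a mixing measure $V=w_1V_1+w_2V_2$, with $V_i$ a probability measure on $I_i$, put $f_i=V_i*\phi_\sigma$ and $f_V=w_1f_1+w_2f_2$. The prior $\Pi$ is the MDPM of Zhang et al. (2025, Section 7), with a regularity condition on the base measure.

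- **(A1)** The weight $w_1$ has a beta distribution with parameters in $(0,1]$, truncated to $[\underline w,1-\underline w]$, where $0<\underline w<1/4$.
- **(A2)** $V_i\sim\mathrm{DP}(H_i)$ for a finite measure $H_i$ on $I_i$, and $w_1,V_1,V_2$ are independent.
- **(A3)** $H=H_1+H_2$ has a density $h$ that is bounded away from zero on $E$, and $h^{1+\epsilon}$ is integrable for some $\epsilon>0$. In the interior of $E$, $h$ is $C^1$ and $|(\log h)'(u)|\le C/\operatorname{dist}(u,\partial E)$.

Truncated normal base densities satisfy (A3), and so do multiples of $\mu_E$. The data $X^{(n)}$ are an i.i.d. sample from $f_0=f_{V_0}$, where $V_0=w_{10}V_{10}+w_{20}V_{20}$. We exclude only the following boundary cases.

- **(C)** $\underline w<w_{10}<1-\underline w$, $V_{10}\ne\delta_a$ and $V_{20}\neq\delta_b$.

Posterior limits are in $P_{f_0}^n$-probability, and $\mathcal L(V)=\prod_jf_V(X_j)$. We use the following known facts: for large $C$,
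$$\Pi\Big(d(f_V,f_0)>\frac{C\log n}{\sqrt n}\,\Big|\,X^{(n)}\Big)\to0,\qquad P_{f_0}^n\Big(\int\frac{\mathcal L(V)}{\mathcal L(V_0)}\,d\Pi\ge e^{-C\log^2n}\Big)\to1. \tag{1}$$
These are Theorem 7.1 of Zhang et al. (2025), and their Lemma D.2 combined with Lemma 8.1 of Ghosal et al. (2000). The proofs follow Ghosal and van der Vaart (2001). They use only a lower bound on $h$, and place no condition on the size of the gap.

## 4 Posterior contraction rates

### 4.1 A lower bound at a fixed mixture

Let $\mathcal P_k$ be the set of monic polynomials of degree $k$ with all zeros in $I$. Define
$$\tau_k=\sigma^{2k}\sqrt{\frac{(2k)!}{n}},\qquad \rho_n=\rho_n(V_0)=\inf_{k\ge0}\ \inf_{p\in\mathcal P_k}\frac{V_0(p^2)+\tau_k}{\max_Gp^2},\qquad \ell=\sqrt{\log n\,\log\log n}.$$
Thus $\rho_n$ is the minimum over the gap of a penalized Christoffel function.

**Theorem 4.1.** *Assume (A1)–(A3) and (C). There is a constant $C$ such that, for $i=1,2$,*
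$$\sup_{\psi\in L^1}\Pi\big(\|f_i-\psi\|_1\le e^{-C\ell}\rho_n\mid X^{(n)}\big)\to0,\qquad \sup_{y\in[0,1]}\Pi\big(|w_1-y|\le e^{-C\ell}\rho_n\mid X^{(n)}\big)\to0. \tag{2}$$
*In the other direction,*
$$\Pi\big(\|f_i-f_{i0}\|_1+|w_1-w_{10}|\le e^{C\ell}\rho_n\mid X^{(n)}\big)\to1. \tag{3}$$

**Remark.** The bound (2) is uniform in the center. It therefore bounds the radius of every credible ball of fixed positive level, as well as the contraction rate. The same $\rho_n$ applies to both components, however simple one of them may be.

Say that the posterior has *exponent $\kappa$ at $f_0$* if, for every $\epsilon>0$ and $i=1,2$,
$$\Pi\big(n^{-(\kappa+\epsilon)/\log\log n}\le\|f_i-f_{i0}\|_1\le n^{-(\kappa-\epsilon)/\log\log n}\mid X^{(n)}\big)\to1 .$$
Since $e^{C\ell}=n^{o(1)/\log\log n}$, Theorem 4.1 is precise enough to identify exponents.

### 4.2 Mixtures drawn from the prior

**Lemma 4.1.** *Under (A3) there is a unique continuous $g_H:\mathbb C\to\mathbb R$ such that, for some constant $c_H$,*
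$$g_H(z)=c_H+2\int\log|z-u|\,g_H(u)\,H(du),\qquad 2\int g_H\,dH=1. \tag{4}$$
*It is nonnegative, and $g_H>g_E$ outside $E$.*

The function $g_H$ is harmonic off $E$ and grows like $\log|z|$. On $E$ it satisfies, in the weak sense, the Robin condition $\partial_yg_H(u+i0)=2\pi h(u)g_H(u)$. Put $\kappa_H=\max_Gg_H$.

**Theorem 4.2.** *Assume (A1)–(A3).*

*(a) For $\Pi$-almost every $f_0$, the posterior has exponent $\kappa_H$ at $f_0$. So does the posterior of any other prior satisfying (A1)–(A3) with the same $\underline w$.*

*(b) For every sequence of estimators $\widehat f_i$ and every $\kappa>\kappa_H$,*
$$\int P^n_{f_V}\big(\|\widehat f_i-f_i\|_1\le n^{-\kappa/\log\log n}\big)\,\Pi(dV)\to0 .$$
*The same holds for estimators of $w_1$.*

**Remark.** Along a subsequence, the integrand in (b) tends to zero almost surely. Hence the truths at which a given estimator converges at rate $n^{-\kappa/\log\log n}$ for some $\kappa>\kappa_H$ form a $\Pi$-null set. This covers every polynomial rate.

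## 5 Applications

**A closed form.** If $H=\alpha\mu_E$, then $g_E+1/(2\alpha)$ solves (4). Therefore
$$\kappa_H=\max_Gg_E+\frac1{2\alpha}.$$
For the intervals $\pm[c-r,c+r]$, the map $z\mapsto z^2$ gives $\max_Gg_E=\frac12\log(c/r)$. So the concentration parameter that generated the truth changes the exponent, but no value of it gives a polynomial rate.

**Fixed truths.** Theorem 4.1 also identifies the truths at which the form $n^{-c/\log\log n}$ cannot be improved.

**Corollary 5.1.** *Assume (A1)–(A3) and (C), and let $i\in\{1,2\}$.*

*(a) There is a $C$ with $\Pi(\|f_i-f_{i0}\|_1\le n^{-C/\log\log n}\mid X^{(n)})\to0$ if and only if $\liminf_ke_k(V_0)^{1/k}>0$. This holds whenever $V_0$ has a nonzero absolutely continuous part.*

*(b) Suppose the support $\Sigma$ of $V_0$ is a finite union of nondegenerate intervals, on which $V_0$ dominates a positive multiple of Lebesgue measure. Then the posterior has exponent $\max_Gg_\Sigma$.*

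*(c) Let $s>0$ and $u_j=a_0+(a-a_0)j^{-s}$. Suppose $V_{10}=\sum_{j\ge1}2^{-j}\delta_{u_j}$ and $V_{20}$ is finitely supported. Then (2) and (3) hold with $\rho_n=n^{-s/(2s+1)+o(1)}$.*

By (a), the posterior does not learn even an exactly normal component at a polynomial rate if the other mixing measure has a density. By (b) and Lemma 4.1, prior draws have a strictly larger exponent than the uniform mixing measure on $E$. The atoms in (c) with $s=1$ follow the running example of Nguyen et al. (2026).

## 6 Conclusions

The nearly polynomial rate of the MDPM is attained at almost every mixture that the prior generates, with exponent $\kappa_H$, and no estimator improves that exponent on a set of positive prior probability. Our results concern two univariate components with known variance and intervals. We do not treat location-scale components or repulsive priors on the intervals, and we do not claim that the factor $e^{C\ell}$ is optimal. The bound on the size of credible sets says nothing about their coverage.

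## Appendix A. Proofs for Section 4.1: the upper bound

By an affine change of variable, assume $\sigma=1$ and $0\in I$. Put
$$\phi=\phi_1,\quad R=\max(1,|I|),\quad N=\log n,\quad T=3\sqrt N,\quad \beta=\ell/N .$$
Throughout, $n$ is large. We write $x\preceq y$ for $x\le e^{C\ell}y$. This absorbs powers of $N$ and factors $e^{C\sqrt N}$.

For $x\in I$ let
$$\Lambda(x)=\inf_k\inf_{p\in\mathcal P_k}\frac{V_0(p^2)+\tau_k}{p(x)^2},$$
so that $\rho_n=\inf_G\Lambda$. Taking $p=1$ gives $\Lambda\le2$. Since $\tau_k/p(x)^2\ge k!R^{-2k}/\sqrt n$, we have $\Lambda\ge c/\sqrt n$, and degrees $k>N$ can be ignored.

Put $\Theta_k=\inf_{p\in\mathcal P_k}V_0(p^2)/\max_Gp^2$. Chebyshev's bound gives $(|G|/4)^k\le\max_G|p|\le R^k$ on $\mathcal P_k$. Hence
$$\Theta_k=e^{O(k)}e_k(V_0),\qquad \rho_n=\inf_k\big\{\Theta_k+e^{O(k)}k!/\sqrt n\big\}. \tag{5}$$
Choose integers $i,j$ so that $|(u-a_0)^i(u-b_0)^j|$ has its maximum over $I$ in $(a,b)$. Powers of this polynomial show that $\Theta_k\le e^{-ck}$ for multiples $k$ of $i+j$. Taking $k\sim N/(4\log N)$ gives $\rho_n\le e^{-cN/\log N}$. In particular, $e^{C\ell}\rho_n\to0$ for every $C$.

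Let $\mathcal V$ be the set of probability measures $V$ on $E$ with $d(f_V,f_0)\le2N^2/\sqrt n$.

**Lemma A.1.** *Let $V\in\mathcal V$, and let $P$ be monic of degree $m\le4N$ with zeros in a fixed complex disc. Then $|(V-V_0)(P)|\preceq\sqrt{m!/n}$.*

*Proof.* Obtain $\psi$ from $P$ by replacing each $u^j$ with the Hermite polynomial $\mathrm{He}_j$. Then $\psi(u+Z)=\sum_jP^{(j)}(u)\mathrm{He}_j(Z)/j!$. For standard normal $Z$ and $u\in I$, it follows that $\mathbb E\psi(u+Z)=P(u)$ and
$$\mathbb E|\psi(u+Z)|^2=\sum_j\frac{|P^{(j)}(u)|^2}{j!}\le m!\sum_i\binom mi\frac{C^{2i}}{i!}\le m!\,e^{2C\sqrt m}.$$
By Cauchy–Schwarz, $|\int\psi(f_V-f_0)|\le2d(f_V,f_0)\sqrt{m!}\,e^{C\sqrt m}$. ∎

*Proof of (3).* Choose $p\in\mathcal P_k$, $k\le N$, attaining $\rho_n$ within a factor 2. By Markov's inequality for $p'$ on $G$, some $x\in G$ at distance at least $c/N^2$ from $E$ has $V_0(p^2)+\tau_k\le8\rho_np(x)^2$.

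Let $z$ lie on the boundary of the rectangle with vertices $x\pm iR$ and $a_0-R\pm iR$. Then $|p(z)|\ge|p(x)|$. Write
$$\frac{p(z)^2}{z-u}=\frac{p(u)^2}{z-u}+\frac{p(z)^2-p(u)^2}{z-u}.$$
The last term vanishes if $k=0$. Otherwise it is monic in $u$ of degree $2k-1$, and its zeros satisfy $|p(u)|=|p(z)|$, so they lie in a fixed disc. Applying Lemma A.1 to it and to $p^2$ gives, for $V\in\mathcal V$,
$$\Big|\int\frac{(V-V_0)(du)}{z-u}\Big|\preceq\rho_n .$$
Multiply the integral by $\phi(y-z)/(2\pi i)$ and integrate around the rectangle. The result is $w_1f_1(y)-w_{10}f_{10}(y)$. Since $\int|\phi(y-z)|\,dy\le e^{R^2/2}$, we obtain $\|w_1f_1-w_{10}f_{10}\|_1\preceq\rho_n$. The second component is symmetric, so
$$|w_1-w_{10}|+\|f_i-f_{i0}\|_1\preceq\rho_n\qquad(V\in\mathcal V). \tag{6}$$
Now apply (1). ∎

## Appendix B. Proofs for Section 4.1: the lower bound

Let $\Gamma$ be the gamma process, whose atoms $(\theta,\lambda)$ form a Poisson process with intensity $h(\theta)e^{-\lambda}\lambda^{-1}d\theta\,d\lambda$. Then $V=\Gamma/|\Gamma|$ is $\mathrm{DP}(H)$ and is independent of $|\Gamma|$. Relative to $\mathrm{DP}(H)$, the prior $\Pi$ has a bounded density $q(w_1)$, which is continuous and positive near $w_{10}$.

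We may therefore regard the posterior as a law on $\Gamma$, with density proportional to $\mathcal L_q(V)=q(w_1)\mathcal L(V)$ relative to the gamma process. Call an atom *large* if $\lambda\ge n^{-2}$. Call $\Gamma$ *typical* if:

- $d(f_V,f_0)\le N^2/\sqrt n$ and $1/N\le|\Gamma|\le N$;
- there are at most $N^3$ large atoms;
- the other atoms have total mass at most $1/n$.

The posterior probability of being typical tends to one. The first condition follows from (1), since the law of $|\Gamma|$ is not updated. For the others, note that under the gamma process the number of large atoms is Poisson with mean $O(N)$, and the remaining mass $m$ satisfies $\mathbb Ee^{n^2m}=O(1)$. So they fail with prior probability at most $e^{-N^3/2}$. The second part of (1) and Markov's inequality transfer this to the posterior.

### B.1 Technical lemmas

**Lemma B.1.** *On an event of $P_{f_0}^n$-probability tending to one, the following holds for all probability measures $V,\tilde V$ on $E$. Suppose $d(f_V,f_0)\le N^2/\sqrt n$, and $\Delta=f_{\tilde V}-f_V$ satisfies*
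$$|\Delta|+|\Delta'|\le e^{-\ell}\sqrt{\phi/n}\quad\text{on }[-T,T]. \tag{7}$$
*Then $\mathcal L_q(\tilde V)\ge\mathcal L_q(V)/2$.*

*Proof.* Every $f_V$ gives mass at most $n^{-4}$ to $\{|x|>T\}$. On $[-T,T]$ we have $f_V/\phi=e^{O(\sqrt N)}$ and $|f_V'/f_V|\le T+R$. Put $s=\Delta/f_V$ and $\psi=s\sqrt{f_0}$. Then $|\psi|+|\psi'|\le\zeta:=e^{-\ell/2}/\sqrt n$ on $[-T,T]$.

Let $Z(x)$ be the sum $\sum_j1\{-T\le X_j\le x\}f_0(X_j)^{-1/2}$ minus its expectation. For $x\le T$ its variance is at most $2Tn$. By Markov's inequality, with probability tending to one,
$$\max_j|X_j|\le T,\qquad\sum_j\frac1{f_0(X_j)}\le nN,\qquad|Z(T)|+\int_{-T}^T|Z|\le N\sqrt n .$$
On this event $\sum s(X_j)^2\le\zeta^2nN=o(1)$. Integration by parts gives
$$\Big|\sum_js(X_j)-n\int_{-T}^Tsf_0\Big|=\Big|\int\psi\,dZ\Big|\le\zeta N\sqrt n=o(1).$$
Since $\int_{\mathbb R}\Delta=0$, Cauchy–Schwarz gives
$$\Big|\int_{-T}^Tsf_0\Big|\le\Big|\int_{-T}^T\Delta\Big|+\Big|\int_{-T}^Ts(f_0-f_V)\Big|\le2n^{-4}+\zeta e^{C\sqrt N}d(f_V,f_0)=o(1/n).$$
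Hence $\sum\log(1+s(X_j))=o(1)$, uniformly in $V,\tilde V$. Finally, $d(f_{\tilde V},f_V)^2\le\int_{-T}^T\Delta^2/f_V+2n^{-4}\le1/n$. So both measures lie in $\mathcal V$, and by (6) the ratio of their values of $q$ tends to one. ∎

To verify (7) we use Cramér's inequality $|\phi^{(m)}(y)|\le\sqrt{m!}\,e^{-y^2/4}$. It implies
$$|\phi^{(m)}(x-u)|\le\sqrt{m!}\,e^{C\sqrt N}\sqrt{\phi(x)}\qquad(|x|\le T,\ u\in I). \tag{8}$$

Write $[\mathbf z]F$ for the divided difference of $F$ at $\mathbf z=(z_1,\dots,z_m)$, with repeated nodes allowed.

**Lemma B.2.** *Let $m\ge3$, and let $z_1,\dots,z_m\in E$ meet both intervals. Put $\Omega(u)=\prod(u-z_j)$. Let $x^*$ be the critical point of $\Omega$ between the last node in $I_1$ and the first node in $I_2$. Then $x^*$ is at distance at least $|G|/m$ from every node, and*
$$cm^{-3/2}\le\Omega(x^*)\,[\mathbf z]1_{I_1}\le C,\qquad\frac{[\mathbf z](u1_{I_1})}{[\mathbf z]1_{I_1}}=x^*+O(m^{-1/2}).$$

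*Proof.* We have $\sum(z_j-x^*)^{-1}=0$. So the distances from $x^*$ to its two neighboring nodes have ratio at most $m-1$, which gives the first claim.

Let $Y=\sum Y_j/(z_j-x^*)$, where the $Y_j$ are independent standard exponentials. Then $Y$ has mean zero and a standard deviation $s$ with $\sqrt m/R\le s\le m^{3/2}/|G|$. Its characteristic function is $\Omega(x^*)/\Omega(x^*+iy)$, and its density $\zeta$ is $C^1$ and log-concave. Closing the line $x^*+i\mathbb R$ to the left and using Fourier inversion,
$$[\mathbf z]1_{I_1}=\frac1{2\pi}\int\frac{dy}{\Omega(x^*+iy)}=\frac{\zeta(0)}{\Omega(x^*)},\qquad[\mathbf z]\big((u-x^*)1_{I_1}\big)=-\frac{\zeta'(0)}{\Omega(x^*)}.$$
A centered log-concave density satisfies $1/8\le s\zeta(0)\le1$, and gives mass at least $1/e$ to each side of zero (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). Integrating $\zeta(t)\le\zeta(0)\exp\{t\zeta'(0)/\zeta(0)\}$ over the appropriate half-line gives $|\zeta'(0)|/\zeta(0)\le e\zeta(0)\le e/s$. ∎

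Let $J$ be $[a-2\beta,a-\beta]$ or $[b+\beta,b+2\beta]$. For measurable $v:J\to(0,1]$, define the *window*
$$B=\{(x,t):x\in J,\ e^{-\ell}v(x)\le t\le v(x)\}.$$
Let $P_B$ be the law of the atoms of the gamma process in $B$. Given a set of at most $N$ points, call a configuration $\xi\subset B$ *tame* if it has between $1$ and $N$ atoms, all located at distance at least $e^{-\ell}$ from those points.

**Lemma B.3.** *We have $P_B(\text{tame})\to1$. Suppose further that, for some number $z$ and measurable $\chi\ge0$, a function $\Phi$ satisfies*
$$N^{-2}W(\xi)\le|\Phi(\xi)-z|\le N^2W(\xi),\qquad W(\xi):=\max_{(x,t)\in\xi}t\chi(x)\ge W_0>0,$$
*for all tame $\xi$. Then $P_B(|\Phi|\le N^{-3}W_0)\to0$. Both limits are uniform in all these choices.*

*Proof.* By (A3) and Hölder's inequality, $c|U|\le H(U)\le C|U|^{c}$ for measurable $U\subset E$. The expected number of atoms is of order $\ell H(J)$, which lies between $c\ell\beta=c\log N$ and $C\ell=o(N)$. The expected number near the given points is at most $C\ell(Ne^{-\ell})^c=o(1)$. This proves the first claim.

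If $\xi$ is tame and $|\Phi(\xi)|\le N^{-3}W_0$, then $N^{-3}\le W(\xi)/|z|\le N^3$. The expected number of atoms with $t\chi(x)/|z|$ in this range is at most $6H(J)\log N=o(1)$. ∎

### B.2 Selecting the compensating atoms

Draw $\eta$ uniformly from $[e^{-\ell},2e^{-\ell}]$, independently of $\Gamma$. Let $E_\eta$ be the set of points of $E$ at distance more than $\eta$ from $\partial E$, and let $\Gamma^\eta$ be the restriction of $\Gamma$ to $E_\eta$. Write
$$e_j=e_j(\Gamma^\eta),\qquad Z_k=\prod_{j=0}^k(\tau_j+e_j),\qquad Q(p)=\Gamma^\eta(p^2)+\tau_{\deg p}.$$
Select a random finite set $\gamma$ of atoms of $\Gamma^\eta$, giving a set of size $k$ the probability
$$\tau_kD(\gamma)/Z_k. \tag{9}$$
By (P1), these numbers sum over sizes at most $k$ to $1-e_0\cdots e_k/Z_k$. The deficit is at most $e_k/\tau_k\le|\Gamma|R^{2k}/\tau_k$, so (9) is a probability distribution.

For $\gamma=\sum_{j\le k}\lambda_j\delta_{\theta_j}$, put $\pi_\gamma(u)=\prod_j(u-\theta_j)$ and $\pi_j(u)=\pi_\gamma(u)/(u-\theta_j)$. Lagrange interpolation gives
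$$K_\gamma(x):=\sup_{\deg p<k}\frac{p(x)^2}{\gamma(p^2)}=\sum_j\frac{\pi_j(x)^2}{\lambda_j\pi_j(\theta_j)^2},\qquad K_\gamma(\theta_j)=\frac1{\lambda_j}.$$
Call $(\Gamma,\eta,\gamma)$ *regular* if $\Gamma$ is typical, $k\le N$, every $\theta_j$ is at distance more than $e^{-2\ell}$ from $\partial E_\eta$, and
$$Q(\pi_\gamma)\le N^6\tau_k,\qquad Q(\pi_j)\le N^6\lambda_j\pi_j(\theta_j)^2\quad(j\le k). \tag{10}$$

**Lemma B.4.** *Uniformly over typical $\Gamma$, the triple is regular with probability $1-o(1)$.*

*Proof.* The deficit bound gives $\Pr(k>N)=o(1)$. Adding an atom $(\theta,\lambda)$ to $\gamma$ multiplies $D(\gamma)$ by $\lambda\pi_\gamma(\theta)^2$. By (P1), the probability of selecting an atom that is not large is therefore at most
$$\sum_{k\ge1}\frac{\tau_k\,e_0\cdots e_{k-2}}{Z_k}\,\frac{R^{2k-2}}n\le\sum_{k\ge1}\frac{R^{2k-2}}{n\tau_{k-1}}=O(n^{-1/2}).$$
The probability that some large atom lies within $e^{-2\ell}$ of $\partial E_\eta$ is $O(N^3e^{-\ell})$.

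For the same reason, summing over sets $\gamma$ of size $k$,
$$\sum_\gamma D(\gamma)Q(\pi_\gamma)=e_0\cdots e_{k-1}\{(k+1)e_k+\tau_k\}\le(k+1)Z_k .$$
So sets of size $k$ contribute at most $k+1$ to the expectation of $Q(\pi_\gamma)/\tau_k$. Next delete the $j$th atom of $\gamma$ and use the same display with $k-1$. Sets of $k$ large atoms then contribute at most $N^3k\,\tau_kZ_{k-1}/Z_k\le N^3k$ to the expectation of $\sum_jQ(\pi_j)/\{\lambda_j\pi_j(\theta_j)^2\}$. Sum over $k\le N$ and apply Markov's inequality. ∎

**Lemma B.5.** *Let the triple be regular and let $x\in I$. If $\operatorname{dist}(x,\partial E)\ge\beta$, then*
$$\Lambda(x)K_\gamma(x)\preceq1,\qquad\Lambda(x)\pi_\gamma(x)^2\preceq\tau_k. \tag{11}$$
*If $\min_j|x-\theta_j|\ge e^{-\ell}$, then*
$$\tau_k\preceq\Lambda(x)\pi_\gamma(x)^2. \tag{12}$$

*Proof.* Let $\omega$ be the monic quartic vanishing on $\partial E$, and let $r=\lceil C_0N/\ell\rceil$. Note that $r\log N=O(\ell)$. For $p\in\mathcal P_m$ with $m\le N$, and for $C_0$ large,
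$$V(p^2\omega^{2r})\le NR^{8r}\,\Gamma^\eta(p^2)+R^{2N}(2R^3e^{-\ell})^{2r}\preceq Q(p).$$
Also $\tau_{m+4r}\le(4N)^{4r}\tau_m\preceq\tau_m$ and $\omega(x)^{-2r}\le\beta^{-8r}\preceq1$. Use $p\omega^r$ in the definition of $\Lambda$, and pass from $V$ to $V_0$ by Lemma A.1. This gives $\Lambda(x)p(x)^2\preceq Q(p)$. Taking $p=\pi_j$ and $p=\pi_\gamma$ proves (11), by (10).

For (12), condition (10) gives $\lambda_j\pi_j(\theta_j)^2\ge N^{-6}\tau_{k-1}$. Hence $K_\gamma(x)\preceq\pi_\gamma(x)^2/\tau_k$. Let $p\in\mathcal P_m$ with $m\le N$, and let $p_*$ be its Lagrange interpolant at the $\theta_j$. For some $y\in I$,
$$p(x)=p_*(x)+\pi_\gamma(x)\,p^{(k)}(y)/k! .$$
Here $p_*(x)^2\le K_\gamma(x)\gamma(p^2)$, and $\gamma(p^2)\le N\,V(p^2)\preceq V_0(p^2)+\tau_m$ by Lemma A.1. The derivative vanishes if $m<k$. Otherwise
$$\Big(\frac{p^{(k)}(y)}{k!}\Big)^2\le\binom mk^2R^{2(m-k)}\le\frac{m!}{k!}\,\frac{(mR^2)^{m-k}}{(m-k)!^2}\le\frac{\tau_m}{\tau_k}e^{2R\sqrt N}.$$
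Thus $p(x)^2\preceq\{V_0(p^2)+\tau_m\}\pi_\gamma(x)^2/\tau_k$, which is (12). ∎

Let $x_0$ be the midpoint of $G$. By (11), $\rho_n\le\Lambda(x_0)\preceq\tau_k(2/|G|)^{2k}$. So there is a constant $C_1$ such that every regular triple has $k>N^{1/3}$ whenever
$$\rho_n>e^{C_1\ell}/\sqrt n. \tag{13}$$

### B.3 Resampling the atoms in a window

In this subsection assume (13), and fix data in the event of Lemma B.1. Use the window with $v=e^{-A\ell}\Lambda$, where $A$ is large compared with the constants in (11). Let $\xi$ be the part of $\Gamma$ in $B$.

For a regular triple, $\xi$ has at most $N^3$ atoms, since they are all large. Moreover $\gamma$ is disjoint from $B$: if $\theta_j\in J$, then (11) gives $\Lambda(\theta_j)\preceq\lambda_j$.

On the event that $\gamma$ is nonempty and disjoint from $B$, write $\Gamma=\Gamma_*+\gamma+\xi$. Let $\mathbf m$ be the vector of moments of $\gamma+\xi$ of orders $0,\dots,2k-1$, and put
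$$Y=(\eta,k,\Gamma_*,\mathbf m).$$
By (P2), the pair $(Y,\xi)$ determines $\gamma$.

We now compute the conditional law of $\xi$ given $Y$. By the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4), summing over the $k$ selected atoms amounts to integrating them against the Poisson intensity off $B$. The remainder $\Gamma_*$ is then an independent Poisson process off $B$, and $\xi\sim P_B$ is independent of both.

On ordered atoms, the map $\gamma\mapsto\mathbf m$ is injective for fixed $\xi$. Its Jacobian is the confluent Vandermonde determinant $\prod\lambda_j\prod_{i<j}(\theta_i-\theta_j)^4$. Therefore
$$\prod_j\frac{d\theta_j\,d\lambda_j}{\lambda_j}=\frac{d\mathbf m}{D(\gamma)^2}.$$
Including the factor (9), the posterior law of $\xi$ given $Y$ has $P_B$-density proportional to
$$\Psi_Y(\xi)=\mathcal L_q(V)\,\frac{e^{-|\gamma|}\prod_jh(\theta_j)}{Z_k\,D(\gamma)} .$$
We set $\Psi_Y(\xi)=0$ if there is no corresponding $\gamma$ located in $E_\eta$ and disjoint from $B$.

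**Lemma B.6.** *Let $(Y,\xi)$ be regular, and let $\tilde\xi$ be tame with respect to $\theta_1,\dots,\theta_k$. Then $(Y,\tilde\xi)$ determines a measure $\tilde\gamma$ whose ordered nodes satisfy $|\tilde\theta_j-\theta_j|\le4Re^{-3\ell}$. The same bound holds for the nodes $\bar\theta_j$ of the $k$-point Gauss rule $\bar\gamma$ of $\mathbf m$. Moreover $\Psi_Y(\tilde\xi)\ge\Psi_Y(\xi)/3$.*

*Proof.* By (11) and the choice of $A$, we have $(\xi+\tilde\xi)(K_\gamma)\le\varepsilon:=e^{-3\ell}$. Put $\mathcal M=\gamma+\xi-\tilde\xi$. For $\deg p<k$,
$$|(\mathcal M-\gamma)(p^2)|\le\varepsilon\gamma(p^2),\qquad|(\mathcal M-\gamma)(up^2)|\le R\varepsilon\gamma(p^2).$$
By (P2), $\mathcal M$ has a $k$-point Gauss rule $\tilde\gamma$. The nodes of a $k$-atomic measure $\gamma$ are the Courant–Fischer min-max values of $\gamma(up^2)/\gamma(p^2)$ over $\deg p<k$. Hence $|\tilde\theta_j-\theta_j|\le4R\varepsilon$. The same argument with $\tilde\xi=0$ handles $\bar\gamma$.

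The first inequality also gives $K_{\tilde\gamma}\le2K_\gamma$ and $D(\tilde\gamma)/D(\gamma)=1+O(N\varepsilon)$. By regularity, $\tilde\gamma$ is located in $E_\eta$. It is disjoint from $B$, since $\tilde\theta_j\in J$ implies
$$\Lambda(\tilde\theta_j)/\tilde\lambda_j\le2\Lambda(\tilde\theta_j)K_\gamma(\tilde\theta_j)\preceq1.$$
By (A3), $\prod h(\tilde\theta_j)/h(\theta_j)=1+O(Ne^{-2\ell})$. Also $|\tilde\gamma|-|\gamma|=|\xi|-|\tilde\xi|=o(1)$.

It remains to compare $Z_k$ and $\mathcal L_q$. By tameness, $\pi_{\tilde\gamma}^2\le2\pi_\gamma^2$ at the atoms of $\tilde\xi$. So (11) gives
$$e_k(\gamma+\xi)+e_k(\tilde\gamma+\tilde\xi)\le\xi(\pi_\gamma^2)+\tilde\xi(\pi_{\tilde\gamma}^2)\le\varepsilon\tau_k .$$
Both $\gamma+\xi$ and $\tilde\gamma+\tilde\xi$ have Gauss rule $\bar\gamma$. With $\tilde\Gamma=\Gamma_*+\tilde\gamma+\tilde\xi$, (P2) yields
$$|(\tilde\Gamma-\Gamma)(F)|\le\varepsilon\tau_k\sup_I|F^{(2k)}|/(2k)! \tag{14}$$
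for smooth $F$. The difference $\tilde\Gamma-\Gamma$ lives on $E_\eta$. Thus $e_0,\dots,e_{k-1}$ are unchanged and $e_k$ changes by at most $\varepsilon\tau_k$. So $Z_k$ changes by a factor $1+O(\varepsilon)$.

Finally, $|\tilde\Gamma|=|\Gamma|\ge1/N$. Applying (14) to $\phi(x-\cdot)$ and $\phi'(x-\cdot)$, and using (8), gives (7). Lemma B.1 completes the proof. ∎

Tame configurations have $P_B$-probability $1-o(1)$, so $\int\Psi_Y\,dP_B\ge\Psi_Y(\xi)/4$ at every regular $(Y,\xi)$. Consequently, for any event $\mathcal A$ consisting of regular triples,
$$\Pi(\mathcal A\mid Y,X^{(n)})\le4P_B\{\xi:(Y,\xi)\in\mathcal A\}. \tag{15}$$

### B.4 Completing the proof of Theorem 4.1

Fix $c_0>0$. Let $\mathcal F$ consist of the functions $1_{I_1}-y$ with $y\in[0,1]$, and the functions $(u-y)1_{I_i}$ with $y\in I_i$ and $\operatorname{dist}(y,G)\ge c_0$. We claim that, for some $C$,
$$\sup_{F\in\mathcal F}\Pi\big(|\Gamma(F)|\le e^{-C\ell}\rho_n\mid X^{(n)}\big)\to0. \tag{16}$$
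Work on the event of Lemma B.1. For each $n$, one of two cases applies.

*Case 1: (13) holds.* By Lemma B.4 it suffices to consider regular triples. By reflection, it suffices to consider those with
$$\sum_j\frac1{x_0-\theta_j}\le0. \tag{17}$$
These have a node in $I_2$. Take $J=[a-2\beta,a-\beta]$.

Fix $Y$ for which some $\xi$ gives a regular triple satisfying (17), and fix one such $\xi$, with its $\gamma$. By (15), it is enough to verify the hypotheses of Lemma B.3 for $\Phi(\tilde\xi)=\tilde\Gamma(F)$, with $\rho_n\preceq W_0$.

Let $\tilde\xi$ be tame, and put $z=(\Gamma_*+\bar\gamma)(F)$, which does not depend on $\tilde\xi$. The measure $\tilde\gamma+\tilde\xi-\bar\gamma$ annihilates polynomials of degree $<2k$. Subtracting from $F$ its Hermite interpolant at the zeros of $\pi_{\bar\gamma}\pi_{\tilde\gamma}$ gives
$$\tilde\Gamma(F)-z=\sum_{(x,t)\in\tilde\xi}t\,\pi_{\bar\gamma}(x)\pi_{\tilde\gamma}(x)\,[\bar\theta,\tilde\theta,x]F. \tag{18}$$
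By tameness, $\pi_{\bar\gamma}(x)\pi_{\tilde\gamma}(x)=(1+o(1))\pi_\gamma(x)^2$.

Apply Lemma B.2 to $\Omega(u)=\pi_{\bar\gamma}(u)\pi_{\tilde\gamma}(u)(u-x)$. By (17) and Lemma B.6, $(\log\Omega)'(x_0)\le C$. Between zeros, $(\log|\Omega|)''\le-2k/R^2$. Hence
$$a-2\beta\le x^*\le x_0+C/k.$$
Recall that $k>N^{1/3}$. Since the divided difference annihilates linear functions, the ratio $[\bar\theta,\tilde\theta,x]F\big/[\bar\theta,\tilde\theta,x]1_{I_1}$ equals
$$1,\qquad x^*-y+o(1),\qquad\text{or}\qquad y-x^*+o(1)$$
for $F=1_{I_1}-y$, $(u-y)1_{I_1}$ and $(u-y)1_{I_2}$ respectively. In each case it lies between two positive constants.

Let $M(x)$ be the maximum of $\pi_\gamma(u)^2(u-x)$ between its two consecutive zeros that enclose $G$. By Lemma B.2, this maximizer and $x^*$ are both at distance at least $c/N$ from the zeros of both polynomials. So $\Omega(x^*)=(1+o(1))M(x)$. Put $\chi(x)=\pi_\gamma(x)^2/M(x)$, which does not depend on $\tilde\xi$. Every term of (18) then lies between $cN^{-3/2}t\chi(x)$ and $Ct\chi(x)$. This is the two-sided bound required in Lemma B.3.

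To bound $W$ from below, we show that $\pi_\gamma(u)^2\preceq\tau_k/\rho_n$ on the interval defining $M(x)$.

- For $u\in[a+\beta,x_0]$, this follows from (11) and $\Lambda(u)\ge\rho_n$.
- For $u>x_0$, concavity of $\log|\pi_\gamma|$ and (17) give $|\pi_\gamma(u)|\le|\pi_\gamma(x_0)|$.
- For $u<a+\beta$, we have $u\ge a-2\beta$. Only nodes in $I_2$ contribute negatively to $(\log|\pi_\gamma|)'$ on $[u,a+\beta]$, so this derivative is at least $-2N/|G|$. Since $\beta N=\ell$, we get $\pi_\gamma(u)^2\preceq\pi_\gamma(a+\beta)^2$.

Thus $M(x)\preceq\tau_k/\rho_n$. At each atom of a tame $\tilde\xi$, (12) gives $\tau_k\preceq t\pi_\gamma(x)^2$. Hence $\rho_n\preceq t\chi(x)$, as required.

*Case 2: (13) fails.* Now $\rho_n\preceq n^{-1/2}$, and no compensation is needed. Choose $J$ on a side where $F$ has constant sign and $|F|\ge\min(1,c_0)/2$. Take $v=e^{-3\ell}/\sqrt n$, and write $\Gamma=\Gamma_*+\xi$.

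Given $\Gamma_*$, the posterior density of $\xi$ relative to $P_B$ is proportional to $\mathcal L_q(V)$. If $\Gamma$ is typical and $\tilde\xi$ has at most $N$ atoms, replacing $\xi$ by $\tilde\xi$ changes $V$ by $O(N^4e^{-3\ell}/\sqrt n)$ in total variation. By (8), Lemma B.1 applies. So (15) holds with $Y=\Gamma_*$, for events consisting of typical $\Gamma$. Since $\tilde\Gamma(F)=\Gamma_*(F)+\tilde\xi(F)$, Lemma B.3 applies with $\chi=1$ and $W_0=e^{-4\ell}/\sqrt n$.

This proves (16).

*Proof of (2).* We have $\Gamma(1_{I_1}-y)=|\Gamma|(w_1-y)$, and $|\Gamma|\le N$ for typical $\Gamma$. So the statement about the weight follows from (16).

Let $\mu_i(V)$ be the mean of $V_i$, which is also the mean of $f_i$. By (C), $\mu_i(V_0)\notin G$. By truncation at $\pm T$,
$$|\mu_i(V)-\mu_i(\tilde V)|\le T\|f_i-\tilde f_i\|_1+n^{-3}.$$
With (6), this gives a $c_0>0$ such that $\operatorname{dist}(\mu_i(V),G)\ge c_0$ for all $V\in\mathcal V$.

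Consider a set $\{\|f_i-\psi\|_1\le\epsilon\}$. If it misses $\mathcal V$, its posterior mass is at most that of $\mathcal V^c$. Otherwise it contains some $\tilde V\in\mathcal V$, and we put $y=\mu_i(\tilde V)$. Every typical $\Gamma$ in the set then satisfies
$$|\Gamma((u-y)1_{I_i})|\le N(2T\epsilon+n^{-3}).$$
Now take $\epsilon=e^{-C\ell}\rho_n$ with $C$ large, and apply (16). ∎

## Appendix C. Proofs for Section 4.2: Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* By (A3) and Hölder's inequality, $z\mapsto\log|z-\cdot|$ is continuous into $L^2(H)$. On the hyperplane $\{H(g)=1/2\}$ in $L^2(H)$, consider the functional
$$H(g^2)-2\iint\log|u-v|\,g(u)g(v)\,H(du)H(dv).$$
A compactly supported signed measure of total mass zero and finite logarithmic energy has nonnegative energy (Saff and Totik, 1997, Lemma I.1.8). So the functional is continuous and strongly convex on the hyperplane, and it has exactly one critical point. Its Euler–Lagrange equation is (4) on $E$, and the right side of (4) supplies the continuous extension.

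In the sense of distributions, $\Delta g_H=4\pi g_HH$. On the bounded open set $\{g_H<0\}$, the function is therefore superharmonic with zero boundary values. So that set is empty. Finally, $g_H-g_E$ is bounded and harmonic off $E$. Its boundary values are nonnegative and not all zero, so it is positive off $E$. ∎

**Lemma C.1.** *Let $\kappa>0$. Suppose that $\Theta_k>0$ for all $k$ and $\Theta_k\ge e^{-2k(\kappa+o(1))}$, with equality along a sequence $k_t\sim t$. Then $\rho_n=n^{-(\kappa+o(1))/\log\log n}$.*

*Proof.* The second term in the formula (5) for $\rho_n$ exceeds $2$ when $k\ge(\frac12+\epsilon)N/\log N$. It is less than $n^{-\epsilon/2}$ when $k\le(\frac12-\epsilon)N/\log N$. Apply the hypotheses and let $\epsilon\to0$. ∎

**Lemma C.2.** *For $\Pi$-almost every $V_0$, the hypotheses of Lemma C.1 hold with $\kappa=\kappa_H$.*

*Proof.* Since $\Pi\ll\mathrm{DP}(H)$, we may take $V_0=\Gamma/|\Gamma|$. Write
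$$g=g_H,\qquad\mu=2gH,\qquad U(z)=\int\log|z-u|\,\mu(du)=g(z)-c_H.$$
For $t\in\mathbb N$, let $\gamma_t$ consist of the atoms of $\Gamma$ with $\lambda\ge e^{-2tg(\theta)}$, and let $k_t$ be their number. Their locations form a Poisson process with intensity $t\mu+O(1)H$. Define $\pi_{\gamma_t}$ and $\pi_j$ as in Appendix B.2. Almost surely, the following four statements hold.

(i) *The counting measure of the locations, divided by $t$, converges weakly to $\mu$. In particular $k_t\sim t$.* This follows from Poisson tail bounds and the Borel–Cantelli lemma.

(ii) *Uniformly in $u\in I$ and $j$, both $\log|\pi_{\gamma_t}(u)|$ and $\log|\pi_j(u)|$ are at most $tU(u)+o(t)$. Equality holds for $\pi_{\gamma_t}$ at each fixed $u\notin E$.* Apply (i) to the equicontinuous family $\log\max(|u-\cdot|,\epsilon)$. As $\epsilon\to0$, its $\mu$-integrals converge to $U(u)$ uniformly, by Hölder's inequality.

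(iii) *Uniformly in $j$, $\log|\pi_j(\theta_j)|\ge tU(\theta_j)-o(t)$.* For small $s>0$, Hölder's inequality gives $\int(|u-v|^{-s}-1)\,\mu(dv)\le-sU(u)+Cs^2$. The Mecke formula and the Poisson Laplace functional then give
$$\mathbb E\sum_j|\pi_j(\theta_j)|^{-s}e^{stU(\theta_j)}\le Ct\,e^{Cs^2t}.$$
So a shortfall of $\epsilon t$ for some $j$ has probability at most $Cte^{(Cs^2-s\epsilon)t}$. This is summable in $t$ for small $s$.

(iv) *Eventually $(\Gamma-\gamma_t)(e^{2tg})\le t^2$.* The left side has expectation at most $|H|$, so Markov's inequality and the Borel–Cantelli lemma apply.

By (ii) and (iv),
$$\Gamma(\pi_{\gamma_t}^2)\le e^{-2tc_H+o(t)},\qquad\max_G\pi_{\gamma_t}^2\ge e^{2t(\kappa_H-c_H)-o(t)}.$$
Hence $\Theta_{k_t}\le e^{-2t\kappa_H+o(t)}$.

Conversely, (iii) and the definition of $\gamma_t$ give $\lambda_j\pi_j(\theta_j)^2\ge e^{-2tc_H-o(t)}$. With (ii), this gives $K_{\gamma_t}\le e^{2tg+o(t)}$ uniformly on $G$. Every $p$ of degree less than $k_t$ satisfies $p(x)^2\le K_{\gamma_t}(x)\Gamma(p^2)$. So $\Theta_k\ge e^{-2t\kappa_H-o(t)}$ for all $k<k_t$. ∎

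*Proof of Theorem 4.2.* Condition (C) holds $\Pi$-almost surely, and $\rho_n(V_0)$ does not depend on the prior used for inference. Part (a) therefore follows from Theorem 4.1 and Lemmas C.1 and C.2.

For (b), put $\epsilon_n=n^{-\kappa/\log\log n}$. By Bayes' formula,
$$\int P^n_{f_V}(\|\widehat f_i-f_i\|_1\le\epsilon_n)\,\Pi(dV)=\int\mathbb E_{f_0}\Pi\big(\|f_i-\widehat f_i\|_1\le\epsilon_n\mid X^{(n)}\big)\,\Pi(dV_0).$$
For almost every $V_0$, eventually $\epsilon_n\le e^{-C\ell}\rho_n(V_0)$. Since (2) is uniform in the center, the integrand on the right tends to zero. Dominated convergence gives the claim, and the same argument applies to $w_1$. ∎

## Appendix D. Proofs for Section 5: Corollary 5.1

By Theorem 4.1, it suffices to evaluate $\rho_n$. In (5), only $k\le N/\log N$ matters.

(a) If $e_k(V_0)\ge c^k$ for all $k$, then (5) gives $\rho_n\ge e^{-CN/\log N}$. Suppose instead that $e_k(V_0)^{1/k}\to0$ along a subsequence. Take $n=(k!)^4$, so that $N/\log N\sim4k$. Then $\rho_n\le C^k\{e_k(V_0)+1/k!\}$, which along this subsequence is eventually below $e^{-C'N/\log N}$ for every $C'$.

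If $V_0$ has a nonzero absolutely continuous part, its density is at least $c$ on a set of measure $m>0$. Pólya's inequality states that $\{u\in\mathbb R:|p(u)|\le t^k\}$ has measure at most $4t$ for monic $p$ of degree $k$. Taking $t=m/8$ gives $e_k(V_0)\ge(cm/2)(m/8)^{2k}$.

(b) Markov's inequality for polynomials gives $ck^{-2}\max_\Sigma p^2\le V_0(p^2)\le\max_\Sigma p^2$ for $\deg p=k\ge1$. By the facts on Green functions in Section 2, $\Theta_k=\exp\{-2k(\max_Gg_\Sigma+o(1))\}$. Apply Lemma C.1.

(c) Let $V_{20}$ have $m$ atoms. The monic polynomial vanishing at these and at $u_1,\dots,u_{k-m}$ has absolute value at most $R^k((k-m)!)^{-s}$ at every other atom. So $e_k(V_0)\le C^k(k!)^{-2s}$.

Conversely, every monic $p$ of degree $k$ satisfies
$$1=\sum_{j\le k+1}\frac{p(u_j)}{\prod_{i\le k+1,\,i\ne j}(u_j-u_i)} .$$
Since $|u_i-u_j|\ge c|i-j|(k+1)^{-s-1}$, each denominator has absolute value at least $c^k(k!)^{-s}$. The atoms involved have mass at least $c2^{-k}$, so $e_k(V_0)\ge c^k(k!)^{-2s}$. By (5),
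$$\rho_n=n^{o(1)}\min_k\big\{(k!)^{-2s}+k!/\sqrt n\big\}=n^{-s/(2s+1)+o(1)}.\qquad∎$$
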